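# How much spectrum does a path need? The rank complexity of PCA along graph paths

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Graph Path PCA, the principal component is supported on a path of a directed acyclic graph. One algorithm for this problem first replaces the empirical covariance by a rank-$r$ approximation. Its authors caution that this step may lose the signal under the spiked covariance model. We ask which rank is needed.

For every graph with $e^H$ paths, all of length $o(H)$, we find the sharp threshold rank and the exact asymptotic minimax risk of estimation from the approximation. Below the spectral threshold, where ordinary PCA fails, the threshold rank is an explicit multiple of $H$. At the spectral threshold, for $H\ge p^{2/3+\Omega(1)}$ in dimension $p$, it is an explicit multiple of $H^3/p^2$.

The lower bound applies to every rotation-equivariant compression of the data to $r$ vectors. The original algorithm attains the threshold rank, and a modified projection step attains the minimax risk.

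## 1 Introduction

Let the columns of $Y\in\mathbb R^{p\times n}$ be independent $N(0,I+\beta xx^\top)$ samples, where $|x|=1$, and let $\widehat\Sigma=YY^\top/n$. Asteris, Kyrillidis, Dimakis, Yi and Chandrasekaran [1] study the estimation of $x$ when its support lies on an $S$–$T$ path of a known DAG $G$. Write $\mathcal P$ for the set of these paths and $H=\log|\mathcal P|$. On their layer graphs, the number of samples needed has order $H$.

**Rank complexity.** Their Sample and Project algorithm sees only $\widehat\Sigma_r$, the best rank-$r$ approximation of $\widehat\Sigma$, and its running time is exponential in $r$. A footnote in [1] warns that it will not recover the spike as the dimension grows. Indeed, below the spectral threshold $n=p/\beta^2$, the leading eigenvectors are asymptotically orthogonal to $x$.

*How many eigenvectors must be kept for the graph to identify the signal? Would some other choice of $r$ vectors do better?*

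**Our Contributions:**

1. We find the rank $r_\star$ at which worst-case correlation with $x$ becomes possible. With $\phi(u)=u-1-\log u$,
$$
r_\star=\frac{2H}{\phi\!\left(\frac{1+\beta}{(1-\beta\sqrt\tau)^2}\right)}\quad\text{if }\frac np\to\tau<\frac1{\beta^2},
\qquad
r_\star=\frac{2\pi^2(1+\beta)}{3}\,\frac{H^3}{p^2}\quad\text{if }n=\Big\lfloor \frac p{\beta^2}\Big\rfloor .
$$
We also find the exact limiting minimax risk at all ranks of this order.
2. We show that no rotation-equivariant compression to $r$ vectors improves on the top $r$ eigenvectors.
3. We show that Sample and Project attains $r_\star$ but not the minimax risk. Adding edge weights to its longest-path step attains both.

For $\beta=1$ the thresholds are as follows.

| Samples | $H\ll n\ll p$ | $n=p/4$ | $n=p$ | $n=2p$ |
|---|---|---|---|---|
| Rank needed | $6.52\,H$ | $0.41\,H$ | $13.2\,H^3/p^2$ | $1$ |

In particular, as long as $n=o(p)$, the top $r$ principal components of $n$ samples are worth no more than $r$ raw samples.

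**Related Work.** The guarantees for low-rank methods in [2, 3] rely on spectral decay, which is absent here. Minimax rates for sparse and structured PCA [4, 5, 6] assume access to the whole sample and hold up to constants.

The closest work is that of Bloemendal, Knowles, Yau and Yin [7]. They showed that an individual edge eigenvector is biased toward a subcritical spike. The variance factor in their equation (1.23) is the argument of $\phi$ above. We determine what many such eigenvectors reveal jointly, and compare them with all other equivariant summaries.

Several tools are borrowed. The comparison of $\phi(1+\beta)$ with an entropy appears in detection from full data [8]. Our Gaussian approximation uses the saddle point of rank-one spherical integrals [9]. The lower bound uses the planting trick [10] and, as in [1], places part of the signal on the source vertex. The estimator uses a code-length penalty [11]; see [12] for path-coding penalties in regression.

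## 2 A Sketch Model – Rank Complexity

**The graph.** Let $G$ be any DAG on the $p$ variables, which include $S$ and $T$. We identify paths with their vertex sets. A *chain* is a subset of a path in $\mathcal P$. Let $\mathcal X$ be the set of unit vectors supported on chains, which is the closure of the feasible set of [1].

Let $k$ be the largest number of vertices on a path. We assume $k=o(H)$, which holds for the layer graphs of [1] whenever the out-degree grows. Since $e^H\le(ep/k)^k$, this forces $H=o(p)$.

**Sketches.** A *rank-$r$ sketch* is a possibly randomized map $Y\mapsto V(Y)\in\mathbb R^{p\times r}$ such that $V(OY)$ and $OV(Y)$ have the same law for every orthogonal $O$. Examples include subsampling, randomized subspace iteration, and Oja's method with a Gaussian start. The *spectral sketch* is the factor in $\widehat\Sigma_r=VV^\top$ whose columns are scaled eigenvectors with random signs.

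**Assumption 1.** The strength $\beta>0$ is fixed, $p\to\infty$, $k=o(H)$ and $r\le n$. One of the following holds:

- **(B)** *Below the threshold:* $n/p\to\tau\in[0,\beta^{-2})$. Set $\kappa=(1+\beta)/(1-\beta\sqrt\tau)^2$.
- **(C)** *Critical:* $n=\lfloor p/\beta^2\rfloor$ and $r\ge p^\delta$ for a fixed $\delta>0$. Set $\kappa=\big(\frac{12}{\pi^2(1+\beta)}\big)^{1/3}(p/r)^{2/3}$.

Finally, $N:=\kappa r\asymp H$, or equivalently $r\asymp r_\star$.

Thus $r=o(p)$, and in case (C) also $r=o(H)$. Define a function $K$ on $[0,1]$ and a number $m_\star\in[0,1)$ by
$$
K(m)=\tfrac r2\,\phi\big(1+(\kappa-1)m\big),\qquad K(m_\star)=\big(K(1)-H\big)_+ .
$$
Theorems 1 and 2 together state that, over unit-vector estimators,
$$
\boxed{\ \inf_{\text{sketches }V}\ \inf_{\hat x(V)}\ \sup_{x\in\mathcal X}\ \mathbb E\|\hat x\hat x^\top-xx^\top\|_F^2=2(1-m_\star)+o(1),\ }
$$
and that the spectral sketch attains this value. In case (B), $m_\star>0$ exactly when $r>r_\star$. In case (C), $K(m)=Nm/2+o(H)$, so $m_\star=(1-(r_\star/r)^{1/3})_++o(1)$.

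Order estimates for random quantities hold with probability tending to one, uniformly in $x\in\mathcal X$. Passing to subsequences, we may assume that $N/H$ converges. Then $K/H$ converges uniformly to a strictly increasing function, and $m_\star$ converges. A set subscript restricts to the rows in that set, with zero padding when convenient. The letter $c$ denotes a positive constant.

**A Gaussian picture of a sketch.** Put $\theta=\beta/(1+\beta)$ and $M=YY^\top/p$, with eigenvalues $\mu_1\ge\dots\ge\mu_p$. Let
$$
C=\theta^{-1}(\zeta I-M)^{-1},\qquad\text{where $\zeta>\mu_1$ is chosen so that }\operatorname{tr}C=p .
$$
Denote the eigenvalues of $C$ by $\kappa_1\ge\dots\ge\kappa_p$.

**Lemma 1 (Spectrum).** There is an event $\mathcal E$, determined by the $\mu_j$ and of probability $1-o(1)$, on which $\mu_r/\mu_1\to1$ and:

- in case (B), $\kappa_1,\kappa_r=\kappa+o(1)$ and $\kappa_p\ge1/\kappa-o(1)$;
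- in case (C), $\sum_{j\le r}\kappa_j=N+o(H)$, $\kappa_1\le Np^{-c}$ and $\kappa_p\ge c$.

*Proof.* See Appendix A. ∎

Factor a sketch as $V=QR$ by Gram–Schmidt, choosing a uniformly random new direction whenever a column is dependent. Then $Q^\top Q=I_r$. Set
$$
B=Q^\top CQ,\qquad \xi=(R,B,1_{\mathcal E}),\qquad w=\sqrt p\,Q^\top x .
$$
The eigenvalues of $B$ lie in $[\kappa_p,\kappa_1]$. Also $\operatorname{tr}B\le\sum_{j\le r}\kappa_j$, with equality for the spectral sketch.

Let $\mathsf n_B$ be the $N(0,B)$ density. Let $\mathbb P_0$ be the law under which $\xi$ has its usual distribution and $Q$ is an independent uniformly random orthonormal frame.

**Lemma 2 (Gaussian comparison).**

(a) The law of $(w,\xi)$ does not depend on $x$. On $\mathcal E$, the density $f_\xi$ of $w$ given $\xi$ is at most $D\,\mathsf n_B$. Here $D=O(1)$ in case (B) and $D=O(\sqrt p)$ in case (C), so $D=e^{o(H)}$.

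(b) Under the signal $z$, the pair $(Q,\xi)$ has density $L(z)=(f_\xi/f_0)(\sqrt pQ^\top z)$ with respect to $\mathbb P_0$. Here $f_0$, the density of $w$ under $\mathbb P_0$, equals $e^{o(H)}\mathsf n_I$ on balls of radius $O(\sqrt H)$ about the origin.

(c) We have $|w|^2=\operatorname{tr}B+o(H)$ and $w^\top B^{-1}w=O(r)$.

(d) There is a standard Gaussian $Z\in\mathbb R^{p\times r}$, independent of $(w,\xi)$, with the following property. Put $Z^\perp=(I-xx^\top)Z$ and $W=xw^\top+Z^\perp$. Then, uniformly over chains $A$,
$$
\|W_A\|=O(\sqrt H),\qquad \|\sqrt p\,Q_A-W_A\|=o(\sqrt H).
$$

*Proof.* See Appendix B. ∎

For $|z|\le1$, let $\mathbb G_z$ be the centered Gaussian law on $p\times r$ matrices with covariance $I\otimes I+zz^\top\otimes(B-I)$. Writing $B_m=I+m(B-I)$, its density with respect to $\mathbb G_0$ is
$$
\mathcal L_z=\frac{\mathsf n_{B_m}}{\mathsf n_I}\Big(\frac{W^\top z}{|z|}\Big),\qquad m=|z|^2,\qquad \mathcal L_0=1. \tag{1}
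$$
The rows in a set $J$ have the same law under $\mathbb G_z$ and $\mathbb G_{z_J}$. Hence
$$
\mathbb E_{\mathbb G_0}[\mathcal L_z\mid W_J]=\mathcal L_{z_J}. \tag{2}
$$
By Lemma 2(a), on $\mathcal E$ the law of $W$ given $\xi$ is at most $D\,\mathbb G_x$.

### 2.1 Lower bound

**Theorem 1 (Lower bound).** Under Assumption 1, for every rank-$r$ sketch $V$ and every unit-vector estimator $\hat x(V)$,
$$
\sup_{x\in\mathcal X}\mathbb E\|\hat x\hat x^\top-xx^\top\|_F^2\ge2(1-m_\star)-o(1).
$$

We use a signal that spends its energy where the path is least predictable. Let $\nu(u,v)$ count the $u$–$v$ paths. For $\gamma=(S=v_0,\dots,v_l=T)$, define a nonnegative vector $y^\gamma$, supported on $\gamma\setminus\{S\}$, by
$$
y^\gamma(v_i)^2=\frac1H\log\frac{\nu(v_{i-1},T)}{\nu(v_i,T)} .
$$
The sum of these squares telescopes to one.

**Lemma 3 (Spread).** If $\gamma$ is uniform in $\mathcal P$ and $J$ is a fixed set with $|J|\le k$, then $\mathbb E\exp(H|y^\gamma_J|^2)\le4^k$.

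*Proof.* The uniform path is the Markov chain that follows an edge $(u,v)$ with probability $\nu(v,T)/\nu(u,T)$. So the expectation equals
$$
\sum_\gamma\ \prod_{i\ge1:\,v_i\notin J}\frac{\nu(v_i,T)}{\nu(v_{i-1},T)} .
$$
Group the paths by the sets $\gamma\cap J$ and $\{i\ge1:v_i\in J\}$. There are at most $4^k$ groups. Within a group, topological order determines the vertex visited at each of these times.

Consider the process that jumps to the prescribed vertices at the prescribed times and otherwise follows the Markov chain. The products in the group are probabilities of distinct trajectories of this process, so they sum to at most one. ∎

Let $K_B(m)=\frac12\operatorname{tr}\phi(B_m)$, a convex function of $m$. The second claim of the next lemma is the reason no sketch beats the spectral one.

**Lemma 4.** Let $x$ be supported on $\gamma$. Uniformly in $J\subseteq\gamma$ and $m\in[0,1]$,
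$$
\log\mathcal L_{x_J}=K_B(|x_J|^2)+o(H),\qquad K_B(1)-K_B(m)\le K(1)-K(m)+o(H).
$$

*Proof.* See Appendix C. ∎

*Proof of Theorem 1.* Fix $m_0\in(\lim m_\star,1)$. Then $K(1)-K(m_0)\le(1-c)H$. Draw $\gamma$ uniformly and take
$$
x=x^\gamma=\sqrt{m_0}\,e_S+\sqrt{1-m_0}\,y^\gamma .
$$
Give the estimator $(Q,\xi)$, which determines $V$. This observation has density $\bar L=|\mathcal P|^{-1}\sum_{\gamma'}L(x^{\gamma'})$ with respect to $\mathbb P_0$.

*The denominator.* Let $L_0=(\mathsf n_{B_{m_0}}/f_0)(\sqrt pQ^\top e_S)$. Since $\mathbb E_0L_0\le1$,
$$
\mathbb P\big(\bar L<e^{-\sqrt H}L_0\big)=\mathbb E_0\big[\bar L\,;\ \bar L<e^{-\sqrt H}L_0\big]\le e^{-\sqrt H}.
$$
On $\mathcal E$ the matrices $I-B_m^{-1}$ have bounded norm. Lemma 2 therefore gives $L_0=e^{o(H)}\mathcal L_{x_{\{S\}}}$, and also $L(z)\le e^{o(H)}\mathcal L_z$ for all $z\in\mathcal X$. By Lemma 4,
$$
\bar L\ge e^{K_B(m_0)-o(H)}. \tag{3}
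$$

*The numerator.* For $\gamma'\in\mathcal P$, put $J=\gamma\cap\gamma'$ and $t=|y^\gamma_J|^2$, so that $|x_J|^2=m_0+(1-m_0)t$. Convexity of $K_B$ and Lemma 4 give
$$
\log\mathcal L_{x_J}\le K_B(m_0)+(1-c)tH+o(H).
$$
Together with (3), this bounds the posterior mass of $\{\gamma':t\ge\eta\}$, for any fixed $\eta>0$, by
$$
e^{-c\eta H+o(H)}\cdot\frac1{|\mathcal P|}\sum_{\gamma'}e^{tH}\,\frac{\mathcal L_{x^{\gamma'}}}{\mathcal L_{x_J}}. \tag{4}
$$
Each ratio in (4) has mean one under $\mathbb G_x$. To see this, integrate $\mathcal L_x\mathcal L_{x^{\gamma'}}/\mathcal L_{x_J}$ under $\mathbb G_0$, first over the rows in $\gamma'\setminus\gamma$ and then over those in $\gamma\setminus\gamma'$. By (2), what remains is the density $\mathcal L_{x_J^{\gamma'}}$.

By Lemma 3, the average in (4), multiplied by $1_{\mathcal E}$, has expectation at most $4^kD=e^{o(H)}$. Markov's inequality shows that (4) tends to zero in probability.

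*Conclusion.* Let $\Xi=\mathbb E[y^\gamma y^{\gamma\top}\mid Q,\xi]$, and draw $\gamma'$ from the posterior. Then
$$
\mathbb E\|\Xi\|_F^2=\mathbb E\langle y^\gamma,y^{\gamma'}\rangle^2\le\mathbb Et\to0 .
$$
Hence $\mathbb E\langle\hat x,y^\gamma\rangle^2=\mathbb E\,\hat x^\top\Xi\hat x\to0$, and so $\mathbb E\langle\hat x,x\rangle^2\le m_0+o(1)$. The loss equals $2(1-\langle\hat x,x\rangle^2)$. Let $m_0$ decrease to $\lim m_\star$. ∎

### 2.2 Upper bound

From now on, the columns of $Q$ are the top $r$ eigenvectors of $\widehat\Sigma$. For a chain $A$, define
$$
\Lambda(A)=\frac r2\,\phi\Big(\max\Big\{1,\frac{p\|Q_A\|^2}{r}\Big\}\Big),\qquad
\operatorname{toll}(A)=-\log\frac{|\{\gamma'\in\mathcal P:A\subseteq\gamma'\}|}{|\mathcal P|}.
$$

**Theorem 2 (Upper bound).** Suppose Assumption 1 holds, and fix $\varepsilon>0$. Let $\hat A$ be a nonempty chain that maximizes
$$
\Lambda(A)-(1+\varepsilon)\operatorname{toll}(A) \tag{5}
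$$
over all chains, up to an additive $o(H)$. Let $\hat x$ be the top left singular vector of $Q_{\hat A}$. Then
$$
K\big(\langle\hat x,x\rangle^2\big)\ge K(1)-(1+\varepsilon)H-o(H).
$$
Consequently, if $\varepsilon\to0$ slowly enough, the worst-case risk of $\hat x$ is at most $2(1-m_\star)+o(1)$.

The estimator does not need to know $\beta$. For its analysis, fix a path $\gamma$ containing the support of $x$, and put $\Delta(A)=\operatorname{toll}(A)-\operatorname{toll}(A\cap\gamma)$.

For a uniform path $\gamma'$, we have $e^{-\Delta(A)}=\mathbb P(A\subseteq\gamma'\mid A\cap\gamma\subseteq\gamma')$. There are at most $2^k$ choices of $A\cap\gamma$, and $\gamma'$ has at most $2^k$ subsets. Therefore
$$
\sum_Ae^{-\Delta(A)}\le4^k. \tag{6}
$$

**Lemma 5 (Gain from false vertices).** Uniformly over chains, $\Lambda(A)\le\Lambda(A\cap\gamma)+\Delta(A)+o(H)$.

*Proof.* Let $\tilde\Lambda$ be $\Lambda$ with $\sqrt pQ$ replaced by $W$. As $\phi$ is 1-Lipschitz on $[1,\infty)$, Lemma 2(d) gives $\tilde\Lambda=\Lambda+o(H)$ uniformly.

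Write $\mathcal L^a_z$ for (1) with $B$ replaced by $aI$, where $a\ge1$. For unit $z$,
$$
\log\mathcal L_z^a=\tfrac12(1-1/a)|W^\top z|^2-\tfrac r2\log a .
$$
Shrinking $z$ has the same effect as moving $a$ toward $1$. So $\tilde\Lambda(A)$ is the maximum of $\log\mathcal L_z^a$ over $a\ge1$ and over $z$ supported on $A$ with $|z|\le1$.

Put $\eta=k/H$. Restrict $z$ to an $\eta$-net of the unit sphere of $\mathbb R^A$, and round $1-1/a$ down to a multiple of $\eta$. This leaves a set $\mathcal N_A$ of at most $(3/\eta)^{k+1}=e^{o(H)}$ pairs, and lowers the maximum by $O(\eta H)=o(H)$.

The rows of $W$ outside $\gamma$ are standard Gaussian and independent of $W_\gamma$. By (2), $\mathbb E[\mathcal L^a_z\mid W_\gamma]=\mathcal L^a_{z_\gamma}\le e^{\tilde\Lambda(A\cap\gamma)}$. With (6), this gives
$$
\mathbb E\sum_A\sum_{(a,z)\in\mathcal N_A}\mathcal L_z^a\,e^{-\tilde\Lambda(A\cap\gamma)-\Delta(A)}\le e^{o(H)} .
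$$
Markov's inequality completes the proof. ∎

**Lemma 6.** Uniformly over any deterministic family of $e^{o(H)}$ chains,
$$
\big\|pQ_AQ_A^\top-rI-(N-r)x_Ax_A^\top\big\|=o(H).
$$

*Proof.* By Lemma 2(d) we may replace $\sqrt pQ_A$ by $x_Aw^\top+Z_A^\perp$. Here $|w|^2=N+o(H)$. The columns of $Z_A^\perp$ are independent $N(0,I-x_Ax_A^\top)$ vectors, independent of $w$. By Gaussian concentration, with probability $1-O(e^{-s})$,
$$
|Z_A^\perp w|=O\big(|w|\sqrt{k+s}\big),\qquad
\big\|Z^\perp_AZ_A^{\perp\top}-r(I-x_Ax_A^\top)\big\|=O\big(\sqrt{r(k+s)}+k+s\big).
$$
Take a union bound with a suitable $s=o(H)$. ∎

*Proof of Theorem 2.* Compare the scores (5) of $\hat A$ and $\hat A\cap\gamma$. Lemma 5 gives $\varepsilon\Delta(\hat A)=o(H)$. By (6), at most $4^ke^s$ chains satisfy $\Delta(A)\le s$, so Lemma 6 applies to $\hat A$. It also applies to $\gamma$. Since $N-r\asymp H$, it yields
$$
\Lambda(\hat A)=K(|x_{\hat A}|^2)+o(H),\qquad\Lambda(\gamma)=K(1)+o(H),\qquad\langle\hat x,x\rangle^2=|x_{\hat A}|^2-o(1).
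$$
Now compare the scores of $\hat A$ and $\gamma$, using $\operatorname{toll}(\hat A)\ge0$ and $\operatorname{toll}(\gamma)\le H$. ∎

## 3 Algorithmic approaches

### 3.1 Sample and Project, unchanged

The algorithm of [1] projects $Vg$ onto $\mathcal X$ for each $g$ in an $\eta$-net of the unit sphere of $\mathbb R^r$, and keeps the best candidate. Its output satisfies $|V^\top\hat x|\ge(1-\eta)\max_{z\in\mathcal X}|V^\top z|$. To see this, use the net point nearest to $V^\top z/|V^\top z|$ for the optimal $z$.

**Theorem 3.** Suppose Assumption 1 holds, and let $u>1$ solve $\frac r2\phi(u)=H$. The output of Sample and Project satisfies
$$
|\langle\hat x,x\rangle|\ge\frac{(1-\eta)\sqrt\kappa-\sqrt u}{\sqrt\kappa-1}-o(1).
$$
If $r\ge(1+c)r_\star$ and $\eta$ is a small enough constant, this is bounded away from zero.

*Proof.* Since $\mu_r/\mu_1\to1$, comparing $\hat x$ with $x$ gives $|W^\top\hat x|\ge(1-\eta)\sqrt N-o(\sqrt H)$.

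Let $\tilde w=|Z^\top x|\,w/|w|$ and $\tilde W=x\tilde w^\top+Z^\perp$. The matrix $Z^\perp$ is independent of $(w,Z^\top x)$, and its law is invariant under right rotations. So $\tilde W\tilde W^\top$ has the law of $ZZ^\top$.

Apply the bound $\mathbb P(\chi_r^2\ge rv)\le e^{-r\phi(v)/2}$, valid for $v\ge1$, on a $(k/H)$-net of the unit sphere of each path. These nets have $e^{H+o(H)}$ points in total, so $\max_{z\in\mathcal X}|\tilde W^\top z|\le\sqrt{ru}+o(\sqrt H)$. Finally, $W-\tilde W=x(w-\tilde w)^\top$, which gives
$$
|W^\top\hat x|\le\sqrt{ru}+|\langle\hat x,x\rangle|\,(\sqrt N-\sqrt r)+o(\sqrt H).\qquad∎
$$

**The unchanged algorithm is not minimax.** Suppose $\lim m_\star>0$ and $\eta\to0$. Use the prior from Theorem 1, with $m_0$ close to $\lim m_\star$. The squared correlation of $\hat x$ is then $m_0\hat x_S^2+o(1)$.

Lemma 6 gives $|W^\top e_S|^2=r+(N-r)m_0+o(H)$, whereas $|W^\top\hat x|^2\ge N-o(H)$. By Lemma 2(d), $|\hat x\pm e_S|\ge c$, where $c$ stays fixed as $m_0$ decreases. So the worst-case mean squared correlation is strictly below $m_\star$ in the limit.

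**Above the spectral threshold.** If $n/p\to\tau\in(\beta^{-2},\infty)$, rank one suffices. Up to sign, the top eigenvector is $\sqrt\alpha\,x+\sqrt{1-\alpha}\,g$, where $\alpha$ has a positive limit [7] and $g$ is a uniform unit vector in $x^\perp$. Since $\max_\gamma|g_\gamma|^2=O(H/p)\to0$, its projection onto $\mathcal X$ is consistent.

### 3.2 The projection operator with tolls

Adding $S$ and $T$ to a chain cannot lower its score (5). Chains containing both are exactly the $S$–$T$ paths $A=(u_0,\dots,u_l)$ in the transitive closure of $G$. For these,
$$
\operatorname{toll}(A)=H-\sum_i\log\nu(u_{i-1},u_i),\qquad
\Lambda(A)=\max_{|g|<1}\Big\{\frac p2\sum_{v\in A}(Qg)_v^2+\frac r2\log(1-|g|^2)\Big\}.
$$
For fixed $g$, maximizing the score is therefore a longest-path problem.

> **Algorithm 1: Sample and Project with tolls**
>
> 1. Compute all path counts $\nu(u,v)$. Give the edge $(u,v)$ of the transitive closure the weight $(1+\varepsilon)\log\nu(u,v)$.
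> 2. For each $g\in(\eta/\sqrt r)\mathbb Z^r$ with $|g|<1$, give vertex $v$ the weight $\frac p2(Qg)_v^2$, and find a longest $S$–$T$ path $A_g$.
> 3. Let $\hat A$ be the $A_g$ with the largest score (5). Output the top left singular vector of $Q_{\hat A}$.

Rounding the coordinates of an optimal $g$ toward zero does not increase its norm, and moves it by at most $\eta$. By Lemma 2(d), this costs $O(\eta H)$. So Theorem 2 applies whenever $\eta\to0$. The running time is $O(1/\eta)^r\operatorname{poly}(p)$.

## 4 Conclusions

Below the spectral threshold, the warning in [1] is justified at ranks under $r_\star$. Above $r_\star$, the graph extracts the signal from a subspace that is asymptotically orthogonal to it. No other equivariant sketch of the same rank does better.

Our results do not cover graphs with $H=O(k)$, critical ranks of order $p^{o(1)}$, or non-Gaussian samples. These cases remain open.

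## A Proof of Lemma 1 – Spectrum

In case (C), put $\tau=\beta^{-2}$. Write $Y=(I+\beta xx^\top)^{1/2}Y_0$ with $Y_0$ standard Gaussian. Then $Y^\top Y$ is a rank-one perturbation of $Y_0^\top Y_0$.

The spectral distribution of $M$ converges to the Marchenko–Pastur law $\varrho$. This law has an atom $(1-\tau)_+$ at zero and density $\sqrt{(\mu_+-\mu)(\mu-\mu_-)}/(2\pi\mu)$, where $\mu_\pm=(1\pm\sqrt\tau)^2$. Its transform $s(z)=\int(z-\mu)^{-1}d\varrho$ decreases on $[\mu_+,\infty)$ from the value $1/(1+\sqrt\tau)$, and satisfies $z=1/s+\tau/(1-s)$ for $z>\mu_+$.

For $\tau>0$, in both cases, [13, Theorem 1.1] gives $\mu_1=(1+\sqrt{n/p})^2+O_P(p^{-2/3})$. Since $r=o(p)$, both $\mu_1$ and $\mu_r$ tend to $\mu_+$. For $\tau=0$ the same conclusion follows from $\|Y^\top Y/p-I\|\to0$ and $r\le n$.

**Case (B).** Here $\theta<1/(1+\sqrt\tau)$, so $\zeta\to\zeta_0=1/\theta+\tau/(1-\theta)>\mu_+$. Direct computation gives
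$$
\theta\zeta_0=1+\beta\tau,\qquad\theta(\zeta_0-\mu_\pm)=\frac{(1\mp\beta\sqrt\tau)^2}{1+\beta}.
$$
Thus $\kappa_1,\kappa_r\to\kappa$. If $\tau\le1$, then $1/\kappa_p\le\theta\zeta\to1+\beta\tau\le\kappa$. If $\tau>1$, the least singular value of $Y$ is at least that of $Y_0$, so $\mu_p\ge\mu_--o(1)$. The bound on $\kappa_p$ then follows from $\theta(\zeta_0-\mu_-)\le\kappa$.

**Case (C).** Now $s(\mu_+)=\theta$. The density of $\varrho$ at $\mu_+-y$ is asymptotic to $a_0\sqrt y$ as $y\downarrow0$, where $a_0=\theta^2/(\pi\sqrt\beta)$.

By [14, Theorem 1.1], the Kolmogorov distance between the spectral distribution of $Y_0Y_0^\top/p$ and the Marchenko–Pastur law of ratio $n/p$ is at most $p^{-1}\log^{O(1)}p$, with probability tending to one. The spike and the rounding of $n$ add $O(1/p)$.

Put $\omega=\delta/3$ and $y_0=p^{-2/3+\omega}$. With probability tending to one, $|\mu_1-\mu_+|\le y_0$ and, by integration by parts,
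$$
\Big|\sum_{\mu_j<t}\frac1{z-\mu_j}-p\int_{\mu<t}\frac{d\varrho}{z-\mu}\Big|\le\frac{2p^\omega}{z-t}\qquad\text{for all }t<z. \tag{7}
$$

First take $z=\mu_++3y_0$ and $t=\mu_++2y_0$. Since $s(z)\le\theta-c\sqrt{y_0}$,
$$
\operatorname{tr}(zI-M)^{-1}\le p\theta-cp^{2/3+\omega/2}+2p^{2/3}<p\theta .
$$
Hence $|\zeta-\mu_+|\le3y_0$. In particular, $\kappa_p\ge c$.

Next take $z=\zeta$ and $t=\mu_+-y$, where $y_0\ll y\ll1$. Replacing $\zeta$ by $\mu_+$ changes the integral in (7) by $O(y_0/\sqrt y)$, so the integral equals $\theta-(2+o(1))a_0\sqrt y$. The right side of (7) is $o(p\sqrt y)$. Subtracting from $\sum_j\kappa_j=p$, and using the Kolmogorov bound for the count, we obtain
$$
\sum_{\mu_j\ge t}\kappa_j\sim\frac{2a_0}{\theta}\,p\sqrt y,\qquad\#\{j:\mu_j\ge t\}\sim\frac{2a_0}{3}\,p\,y^{3/2}.
$$
Eliminate $y$, using monotonicity. For $j=r$ and for $j=\lceil p^{2\omega}\rceil$, this gives
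$$
\kappa_1+\dots+\kappa_j\sim\Big(\frac{12a_0^2}{\theta^3}\,p^2j\Big)^{1/3}=\Big(\frac{12\,p^2j}{\pi^2(1+\beta)}\Big)^{1/3}.
$$
The first choice gives $N$. The second gives $\kappa_1=O(Np^{-\omega/3})$. ∎

## B Proof of Lemma 2 – Gaussian comparison

**(a)** Rotating $x$ rotates $(Y,Q)$ in law and leaves $(w,\xi)$ unchanged. So we may compute the law of $(w,\xi)$ with $x$ uniform on the sphere.

Given $(Y,Q,R)$, the vector $x$ then has density proportional to $\exp(\frac{p\theta}2x^\top Mx)$, and hence to $\exp(-\frac p2x^\top C^{-1}x)$. Thus $\sqrt p\,x$ is distributed as $g\sim N(0,C)$ conditioned on $|g|^2=p$. The conditional density of $w$ is therefore
$$
\mathsf n_B(w)\,q(p\mid w)/q(p),
$$
where $q$ is the density of $|g|^2$, and $q(\cdot\mid w)$ is its density given $Q^\top g=w$.

Given $Q^\top g$, the remaining $p-r$ coordinates of $g$ are Gaussian with covariance at least $\kappa_pI$. Fourier inversion gives
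$$
q(p\mid w)\le\frac1{2\pi}\int(1+4\kappa_p^2t^2)^{-(p-r)/4}\,dt=O(p^{-1/2}).
$$

The variable $|g|^2$ has mean $p$, variance $\sigma^2=2\operatorname{tr}C^2$, and fourth central moment at most $15\sigma^4$. It therefore falls on each side of $p$ with probability bounded below. By Chebyshev's inequality, each of the intervals $[p-c'\sigma,p]$ and $[p,p+c'\sigma]$ has probability at least $c$, for a large constant $c'$.

A sum of independent gamma variables is self-decomposable, and every self-decomposable law is unimodal [15]. So on one of these two intervals $q$ is largest at $p$. It follows that $q(p)\ge c/(c'\sigma)$.

On $\mathcal E$ we have $\sigma=O(\sqrt p)$ in case (B), and $\sigma\le\sqrt2\,p$ always. Since $B$ is part of $\xi$, averaging over $(Y,Q,R)$ given $\xi$ proves (a).

**(b)** Both laws of $(Q,\xi)$ are invariant under the orthogonal maps fixing $z$. These maps act transitively on the frames with a given value of $Q^\top z$. So the two laws agree conditionally on $(Q^\top z,\xi)$, which gives the formula for $L$. Moreover, for $|w|^2=O(H)$,
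$$
f_0(w)=\frac{\Gamma(p/2)}{(\pi p)^{r/2}\,\Gamma((p-r)/2)}\Big(1-\frac{|w|^2}p\Big)^{(p-r-2)/2}=\mathsf n_I(w)\,e^{O(H^2/p)} .
$$

**(c)** Suppose first that $w\sim N(0,B)$. Then $w^\top B^{-1}w\le2r$ except with probability $e^{-cr}$. Except with probability $2e^{-s}$,
$$
\big||w|^2-\operatorname{tr}B\big|\le2\sqrt{s\kappa_1\operatorname{tr}B}+2s\kappa_1 .
$$
Take $s=\sqrt r$ in case (B) and $s=\log p$ in case (C). By Lemma 1 the deviation is $o(H)$. The failure probabilities are $o(1/D)$, so (a) transfers both bounds to the true law.

**(d)** Given $(w,\xi)$, the frame $Q$ is uniform subject to $\sqrt pQ^\top x=w$. It can therefore be realized as
$$
\sqrt p\,Q=xw^\top+Z^\perp E,\qquad E=\big(Z^{\perp\top}Z^\perp/p\big)^{-1/2}\big(I-ww^\top/p\big)^{1/2}.
$$
Since $r$ and $|w|^2$ are $o(p)$, we have $\|E-I\|=o(1)$. Gaussian concentration and a union bound give $\max_{\gamma\in\mathcal P}\|Z_\gamma\|\le\sqrt r+\sqrt k+2\sqrt H$. Also $|Z^\top x|$ and $|w|$ are $O(\sqrt H)$. Both claims follow. ∎

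## C Proof of Lemma 4

**Case (B).** Since $D=O(1)$, it suffices to prove the first claim under $\mathbb G_x$. Let $m=|x_J|^2>0$. Then $W^\top x_J/\sqrt m=B_m^{1/2}g$ with $g$ standard Gaussian, and (1) becomes
$$
\log\mathcal L_{x_J}=K_B(m)+\tfrac m2\big(g^\top(B-I)g-\operatorname{tr}(B-I)\big).
$$
The last term is $O(\sqrt{rs}+s)$ except with probability $O(e^{-s})$. Take $s=\sqrt{kH}$ and a union bound over the at most $2^k$ sets $J$.

For the second claim, the eigenvalues of $B-I$ lie within $o(1)$ of $[1/\kappa-1,\ \kappa-1]$. For $b$ in this interval,
$$
\frac{d}{dm}\phi(1+bm)=\frac{b^2m}{1+bm}\le\frac{(\kappa-1)^2m}{1+(\kappa-1)m}.
$$
For $b\ge0$ this follows from monotonicity in $b$. For $b<0$ it follows from $b^2/(1+bm)\le b^2/(1+b)\le(\kappa-1)^2/\kappa$. Integrate in $m$ and sum over the eigenvalues.

**Case (C).** Here $\|Z_\gamma^\perp\|=O(\sqrt{r+k})=o(\sqrt H)$. Hence, with $m=|x_J|^2>0$ and uniformly in $J$,
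$$
v:=W^\top x_J/\sqrt m=\sqrt m\,w+o(\sqrt H).
$$
We have $B_m\succeq mB$ and $B_m\succeq cI$. By Lemma 2(c), $v^\top B_m^{-1}v\le2w^\top B^{-1}w+o(H)=o(H)$. Also, for every $m\in[0,1]$,
$$
-O(r)\le\log\det B_m\le r\log(1+\operatorname{tr}B/r)=o(H).
$$
Therefore $\log\mathcal L_{x_J}$ and $K_B(m)$ both equal $\frac m2\operatorname{tr}B+o(H)$. The second claim follows from $\operatorname{tr}B\le N+o(H)$ and $K(m)=Nm/2+o(H)$. ∎
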